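# THE WORST-CASE COST OF QUARTIC CONVERGENCE IN A LINE SEARCH METHOD FOR TENSOR EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Liu and Ni compute tensor eigenpairs by a Wolfe line search along a quartically convergent direction, which is replaced by Newton's direction when it fails a descent test. We determine the worst-case complexity of this method for tensors of large order $m$, assuming that the Jacobian stays well conditioned near the iterates. Halving the residual takes $\Theta(m^{11})$ iterations, against $O(m)$ for Newton's direction. The lower bound is attained, for both H- and Z-eigenpairs, by symmetric tensors of dimension 11 on which one Newton step suffices. More generally, the exponent is exactly $2q-1$ for every direction that adds to Newton's a fixed combination of elementary differentials of degree $q\ge2$ in the residual. Within this class and under the same test, quartic convergence allows the exponent 5 and no smaller one. Replacing the test by the inexact Newton condition gives $O(m)$ and preserves the local order.

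**Key words:** *tensor eigenvalue, quartic convergence, line search, worst-case complexity*

**Mathematics Subject Classification:** *15A69, 65F15, 65H10, 65Y20*

## 1 Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. For $x\in\mathbb R^n$ write

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^{T}\mathcal Ax^{m-1}.$$

A symmetric tensor is determined by the form $\mathcal Ax^m$. Given a symmetric tensor $\mathcal B$, the normalized eigenpairs $\omega=(x,\lambda)$ of $(\mathcal A,\mathcal B)$ are the zeros of

$$F(\omega)=\begin{pmatrix}(\mathcal A-\lambda\mathcal B)x^{m-1}\\ \frac1m(1-\mathcal Bx^m)\end{pmatrix}.\tag{1.1}$$

This notion, due to Chang et al. [4], includes the H-eigenpairs ($\mathcal Bx^m=\sum x_i^m$) and, for even $m$, the Z-eigenpairs ($\mathcal Bx^m=(x^Tx)^{m/2}$) of Qi [13].

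Ni and Qi [10] applied Newton's method to the largest eigenvalue of a nonnegative tensor, and Yang and Ni [18] obtained cubic convergence. Yang, Liu and Ni [17] reached order four for general tensors by solving three linear systems with the same matrix. Their direction is accepted when it gives sufficient descent for $\frac12\|F\|^2$, and Newton's direction is used otherwise. Since an iteration costs little more than a Newton iteration, one might expect that the method is never much slower than Newton's, and that the order can be raised further at no risk.

For uniformly nonsingular systems, Nesterov [9] and Polyak and Tremba [12] bounded the global phase of Newton-type methods linearly in the Kantorovich number. Yudin and Gasnikov [19] proved a matching lower bound for Gauss–Newton-type methods on underdetermined systems. Cartis et al. [3] constructed slow examples for Newton's method in nonconvex minimization. These results do not cover high-order corrections to Newton's direction. It is well known that line search theory needs an angle or length condition in addition to descent [11], but we know of no upper or lower iteration bound for the methods of [17, 18].

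In this paper we obtain matching bounds. When the Jacobian is well conditioned near the iterates (Definition 2.2), the Kantorovich number of (1.1) is $O(m)$. We show that the method of [17] nevertheless needs $\Theta(m^{11})$ iterations in the worst case to halve the residual. We then find the exponent of every direction of the same algebraic type (Definition 3.1). Under the descent test, the best exponent compatible with local order $p\ge3$ is $2p-3$.

The construction draws on three earlier ideas. One is Butcher's use of triangular systems to separate elementary differentials [2]. The others are the extraneous fixed points of high-order iterations [16] and the use of symmetry in line search counterexamples [5, 8]. We hold some variables at an extraneous fixed point, where they make the direction turn two other variables rapidly around a circle. The descent test does not detect this motion, but the line search cannot follow it.

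## 2 Preliminaries

Norms are Euclidean or the induced operator norms. Put $f=\frac12\|F\|^2$. Where $F'$ is nonsingular, the Newton, Chebyshev and quartic directions $a,b,c$ of [17, (3.3)] are defined by

$$F'a=-F,\qquad F'b=-F-\tfrac12F''a^2,\qquad F'c=-F-\tfrac12F''b^2-\tfrac16F'''b^3.\tag{2.1}$$

All derivatives and all arithmetic are exact. We state the algorithm for a general direction $d$ and write $r_k=\|F(\omega_k)\|$.

**Algorithm 2.1.**

Step 0. Choose $\omega_0$, $\gamma\in(0,1)$, $0<c_1<c_2<\frac12$ and $0<\varepsilon\le\frac12$. Set $k:=0$.

Step 1. If $r_k\le\varepsilon r_0$, stop.

Step 2. Set $s_k=d(\omega_k)$ if

$$\nabla f(\omega_k)^Td(\omega_k)\le-(1-\gamma)r_k^2,\tag{2.2}$$

and $s_k=a(\omega_k)$ otherwise.

Step 3. Set $\omega_{k+1}=\omega_k+\alpha_ks_k$, where $\alpha_k>0$ satisfies

$$f(\omega_{k+1})\le f(\omega_k)+c_1\alpha_k\nabla f(\omega_k)^Ts_k,\qquad|\nabla f(\omega_{k+1})^Ts_k|\le-c_2\nabla f(\omega_k)^Ts_k.\tag{2.3}$$

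Set $k:=k+1$ and go to Step 1.

For $d=c$, test (2.2) is [17, (3.11)], so this is [17, Algorithm 3.1] with a relative tolerance. Our lower bound allows more general step lengths.

**Definition 2.1.** Fix $\bar\alpha>0$ and an integer $J\ge0$. A run is *admissible* if it follows Algorithm 2.1 with (2.3) replaced by

$$0\le\alpha_k\le\bar\alpha,\qquad f(\omega_{k+1})\le\max_{0\le j\le\min(k,J)}f(\omega_{k-j}).\tag{2.4}$$

This covers backtracking, exact minimization over a bounded interval, and the nonmonotone rule of [7]. Since $f\ge0$, Wolfe steps satisfy (2.4) with $J=0$ and $\bar\alpha=1/(2c_1(1-\gamma))$.

**Definition 2.2.** An iterate $\omega_k$ is *$\kappa$-regular* if $\|F'(\omega_k)^{-1}\|\le\kappa$, and $\|F'(\omega)\|\le\kappa$ whenever $\|\omega-\omega_k\|\le r_0$.

**Lemma 2.3.** *Let $P$ be a polynomial map of degree at most $N$ into a normed space, with $\|P\|\le B$ on a ball of radius $r$. Then $\|P^{(j)}\|\le B(2jN/r)^j$ on the concentric ball of radius $r/2$.*

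*Proof.* Bernstein's inequality [1] gives $|h'(0)|\le N\max_{[-1,1]}|h|$ for real polynomials $h$ of degree at most $N$. Apply it to linear functionals of $P$ on segments of half-length $r/(2j)$. This gives $\|P'\|\le2jNB/r$ on the ball whose radius is smaller by $r/(2j)$. Repeat $j$ times. □

## 3 A Hard Eigenvalue Problem for High-Order Directions

We first describe the class of directions. For each of them we build a hard polynomial system, and then a symmetric tensor.

### 3.1 Tree directions

A *tree* is either the single leaf $\bullet$ or an unordered list $[\tau_1,\dots,\tau_k]$ of $k\ge2$ trees. Let $|\tau|$ be the number of leaves of $\tau$. The *elementary differentials* of $F$ are

$$d_\bullet=-F'^{-1}F,\qquad d_{[\tau_1,\dots,\tau_k]}=-F'^{-1}F^{(k)}(d_{\tau_1},\dots,d_{\tau_k}).\tag{3.1}$$

**Definition 3.1.** A *tree direction* is a finite sum $d=\sum_\tau\beta_\tau d_\tau$ with fixed real coefficients and $\beta_\bullet=1$. Its *degree* is $q=\max\{|\tau|:\beta_\tau\ne0\}$. It has *order* $p$ if $\omega+d(\omega)-\omega^*=O(\|\omega-\omega^*\|^p)$ at every nonsingular zero $\omega^*$ of every smooth system.

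For example, $a=d_\bullet$ has degree 1 and $b=d_\bullet+\frac12d_{[\bullet,\bullet]}$ has degree 2. The direction $c$ has degree 6. Its largest tree is $[[\bullet,\bullet],[\bullet,\bullet],[\bullet,\bullet]]$, with coefficient $1/48$. The next lemma is classical in substance [14, 15].

**Lemma 3.2.** *The least degree of a tree direction of order $p\ge2$ is $p-1$.*

*Proof.* Take the scalar function $F(x)=x+x^l$ with $l\ge2$. Trees other than $\bullet$ and the lists $[\bullet^k]$ of $k$ leaves contribute $O(x^{2l-1})$. Hence $x+d(x)=H(l)x^l+O(x^{l+1})$, where

$$H(l)=l-1-\sum_{k=2}^q(-1)^k\beta_{[\bullet^k]}\,l(l-1)\cdots(l-k+1).$$

The polynomial $H$ has degree at most $q$, with $H(0)=-1$ and $H(1)=0$. Order $p$ forces $H(2)=\dots=H(p-1)=0$, so $q\ge p-1$.

Conversely, near a nonsingular zero let $\omega(t)$ solve $F(\omega(t))=(1-t)F(\omega)$ with $\omega(0)=\omega$. Repeated differentiation shows that $\omega^{(j)}(0)$ is a fixed combination of the $d_\tau$ with $|\tau|=j$, and that $\omega^{(p)}(t)=O(\|F(\omega)\|^p)$. So *Schröder's direction* $\sum_{j=1}^{p-1}\omega^{(j)}(0)/j!$ has order $p$. □

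**Remark 3.3.** Induction in (3.1) gives two invariance properties.

(1) Suppose $F$ maps a subspace $E$ into a subspace of the same dimension. At points of $E$ where $F'$ is nonsingular, the $d_\tau$ lie in $E$ and equal those of $F|_E$.

(2) Passing from $F$ to $\ell^{-1}F(\bar\omega+\ell\,\cdot)$, with $\ell>0$, divides the residual and every $d_\tau$ by $\ell$. It preserves Jacobians and conditions (2.2)–(2.4).

### 3.2 A hard system of nonlinear equations

Fix a tree direction of degree $q\ge2$, a tree $T$ with $|T|=q$ and $\beta_T\ne0$, and a number $0<\eta\le\frac1{10}$. Let $\mathcal S$ be the set of distinct trees that occur inside $T$ at any depth, excluding $T$ itself. Thus $\bullet\in\mathcal S$. Put

$$D=q^2+q+3,\qquad\theta=\sqrt\gamma/2.$$

Let $M$ be the largest odd integer with $DM\le m$, and let $R=M/20$. Until the end of the proof of Theorem 4.3, $m$ is sufficiently large, and constants do not depend on $m$, $n$ or $\mathcal B$.

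Since $M$ is odd,

$$\psi(x)=\frac{\sin(M\arcsin(x/M))}{x}$$

is an even polynomial of degree $M-1$. It satisfies $\psi(0)=1$ and $|\psi(x)|\le\min(1,1/|x|)$ on $[-M,M]$. As $m\to\infty$, it tends to $\sin x/x$ uniformly on compact subsets of $\mathbb C$, and hence with all derivatives. Define

$$\sigma(x)=x\big(1-(1-\psi(x))^q\big)=x\psi(x)\sum_{j<q}(1-\psi(x))^j.$$

Then $\sigma(x)=x+O(x^{2q+1})$ at the origin, and $|\sigma|\le2^q$ on $[-M,M]$.

The unknown is $\xi=(y,w,z)\in\mathbb R^{\mathcal S}\times\mathbb C\times\mathbb R$, where $\mathbb C$ is identified with $\mathbb R^2$. Superscripts denote components, and $e_S$ is the unit vector of $y_S$. Set $P_\bullet=0$, and $P_S(y)=\prod_j\sigma(y_{S_j})$ for $S=[S_1,\dots,S_k]\in\mathcal S\cup\{T\}$. Also set

$$V(w)=\psi(|w|)^3\,(\mathrm i+1-|w|^2)\,w,\qquad\chi(w)=-\psi(|w|)^2.$$

Our system is

$$G(\xi)=\xi-\theta Re_\bullet+\delta g(\xi),\tag{3.2}$$

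where

$$g^y=-\sum_{S\in\mathcal S}\big(P_S(y)+\nu_SP_T(y)\big)e_S,\qquad g^w=-\operatorname{sgn}(\beta_T)P_T(y)V(w),\qquad g^z=\chi(w).$$

We choose $\delta$ first and then the numbers $\nu_S$. Let $\pi$ be a second vector of the same size as $\xi$, and put

$$\Phi(\xi,\pi)=\sum_j\sigma(\pi_j)g_j(\xi).$$

This polynomial has degree at most $DM$. Note that $|V|\le3$ and $|\chi|\le1$ for $|w|\le M$. So if all $|\nu_S|\le1$, then on the ball of radius $M$ about the origin, $\Phi$ is bounded by a constant depending only on $T$. By Lemma 2.3 we can fix $\delta\in(0,1]$, independent of $m$ and of such $\nu$, so that

$$\delta\|\nabla^2\Phi\|\le\eta/2\quad\text{on the ball of radius }M/2.\tag{3.3}$$

For $S=[S_1,\dots,S_k]\in\mathcal S\cup\{T\}$, let $N_S$ be the number of permutations of the $k$ positions that leave the list $(S_1,\dots,S_k)$ unchanged. Define $L_\bullet=\theta R$ and $L_S=\delta N_SL_{S_1}\cdots L_{S_k}$. Each $L_S$ is a positive constant times $R^{|S|}$. Finally, put

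$$\Lambda=|\beta_T|L_T,\qquad\nu_S=-\frac{\beta_SL_S}{\beta_TL_T}\quad(S\in\mathcal S).\tag{3.4}$$

Then $\Lambda$ is a positive constant times $R^q$. Also $\nu_S=O(1/R)$, so $|\nu_S|\le1$ as required.

Write $\zeta=G^z(\xi)=z+\delta\chi(w)$. On the subspace $y=0$,

$$\|G(\xi)\|^2=\theta^2R^2+|w|^2+\zeta^2.\tag{3.5}$$

**Lemma 3.4.** *At points with $y=0$ and $|w|\le2$, the matrix $G'$ is nonsingular and*

$$(G'd)^y=d^y=0,\qquad(G'd)^w=d^w=-w+\Lambda V(w),\qquad(G'd)^z=-\zeta+O(1).$$

*Proof.* Every $P_S$ vanishes to second order at $0$. So $G'$ is unit triangular, and its $y$ and $w$ rows are those of the identity. We claim that, for $|\tau|\le q$,

$$(d_\tau^y,d_\tau^w)=\begin{cases}(L_\bullet e_\bullet,\,-w),&\tau=\bullet,\\(L_\tau e_\tau,\,0),&\tau\in\mathcal S\setminus\{\bullet\},\\(L_T\nu,\ \operatorname{sgn}(\beta_T)L_TV(w)),&\tau=T,\\(0,0),&\text{otherwise}.\end{cases}\tag{3.6}$$

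This is clear for $\bullet$. Let $\tau=[\tau_1,\dots,\tau_k]$. No $\tau_j$ equals $T$, so by induction $d^y_{\tau_j}$ is $L_{\tau_j}e_{\tau_j}$ if $\tau_j\in\mathcal S$, and is zero otherwise.

For $S\neq\bullet$, the polynomial $P_S$ differs from the monomial $\prod y_{S_j}$ by terms of degree greater than $q$. Hence $\delta P_S^{(k)}(0)(d^y_{\tau_1},\dots,d^y_{\tau_k})$ equals $L_S$ if $\tau=S$, and is zero otherwise. This proves the formula for $d^y_\tau$.

For $d^w_\tau$, expand the $k$th derivative of $P_TV$ by Leibniz's rule. A term can be nonzero only if the trees $\tau_j$ acting on $P_T$ form exactly the list $T$. These trees already have $q$ leaves, so none remains to act on $V$, and $\tau=T$. This proves (3.6).

Summing (3.6) with the coefficients $\beta_\tau$ and using (3.4) gives $d^y$ and $d^w$. Finally $(G'd_\bullet)^z=-\zeta$, and for the other trees

$$(G'd_\tau)^z=-\delta\chi^{(k)}(w)(d^w_{\tau_1},\dots,d^w_{\tau_k}).$$

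This is $O(1)$ because every argument is $-w$ or $0$. □

### 3.3 The symmetric tensor

Let $n\ge n_0:=2|\mathcal S|+7$. For the direction $c$ we have $\mathcal S=\{\bullet,[\bullet,\bullet]\}$, so $n_0=11$. With $v\in\mathbb R^{n-n_0}$ and $\bar x=(\xi,\pi,v)\in\mathbb R^{n-1}$, define

$$\phi(\bar x)=\pi^T(\xi-\theta Re_\bullet)+\delta\Phi(\xi,\pi)+\tfrac12\|v\|^2,\qquad\hat F(\hat x_1,\bar x,\hat\lambda)=\big(-\hat\lambda,\ \nabla\phi(\bar x),\ -\hat x_1\big).$$

By (3.3), there is a signed permutation matrix $Q$ such that

$$\|\hat F'-Q\|\le\eta/2\quad\text{on the ball of radius }10R\text{ about the origin}.\tag{3.7}$$

Let $E$ be the subspace on which all variables except $\xi$ vanish. On $E$, the only nonzero block of $\hat F$ is $\nabla_\pi\phi=G(\xi)$. By Remark 3.3(1), runs for $\hat F$ that start in $E$ are runs for $G$.

Since $\deg\phi\le m$, for each $\ell>0$ there is a symmetric tensor $\mathcal A_\ell$ with

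$$\mathcal A_\ell x^m=m\ell^2x_1^m\,\phi\Big(\frac{(x_2,\dots,x_n)}{\ell x_1}\Big).\tag{3.8}$$

**Lemma 3.5.** *Let $\mathcal B$ be symmetric with $\mathcal Be_1^{m-1}=e_1$. Let $F$ be (1.1) for $(\mathcal A_\ell,\mathcal B)$, and put $F_\ell(\hat\omega)=\ell^{-1}F((e_1,0)+\ell\hat\omega)$. Then $F_\ell\to\hat F$ as $\ell\to0$, in the space of polynomial maps of degree at most $m$.*

*Proof.* Put $x=e_1+\ell(\hat x_1,\bar x)$ and $\tilde x=\bar x/x_1$. Differentiating (3.8) gives

$$\ell^{-1}\mathcal A_\ell x^{m-1}=x_1^{m-1}\Big(\ell\big(m\phi(\tilde x)-\tilde x^T\nabla\phi(\tilde x)\big),\ \nabla\phi(\tilde x)\Big),\tag{3.9}$$

which tends to $(0,\nabla\phi(\bar x))$. Also $\hat\lambda\mathcal Bx^{m-1}\to\hat\lambda e_1$ and $(1-\mathcal Bx^m)/(m\ell)\to-\hat x_1$. For polynomials of bounded degree, pointwise convergence implies convergence of the coefficients. □

The condition on $\mathcal B$ holds for both H- and Z-eigenpairs.

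## 4 Complexity Analysis

We begin with the system $G$. Put

$$u=R/\Lambda,\qquad\rho=|w|^2-1.$$

Since $q\ge2$, we have $u=O(1/R)$. For $A\ge1$ define

$$\Omega_A=\{\xi:\ y=0,\ |\rho|\le Au,\ R/2\le\zeta\le2R\}.$$

**Lemma 4.1.** *There is a constant $c_3>0$ such that, for each fixed $A\ge1$ and all large $m$, the following holds. Let $\xi\in\Omega_A$ and $\alpha\ge0$, and put*

$$\xi_+=\xi+\alpha d(\xi),\qquad t=\alpha\Lambda\psi(|w|)^3,\qquad\Gamma=\|G(\xi_+)\|^2-\|G(\xi)\|^2.$$

*(a) Test (2.2) holds strictly at $\xi$.*

*(b) If $t\le Au$, then $|\rho_+|\le Au$.*

*(c) If $\Gamma\le1$, then $\zeta_+>0$ and $\Gamma\ge R(c_3t^2-25ut)$.*

*Proof.* Constants in this proof do not depend on $A$. Abbreviate $\psi=\psi(|w|)$ and set $\mu=\rho+1/(\Lambda\psi^3)$. Since $\sin^31>\frac12$, for large $m$ we have

$$\tfrac12\le\psi^3\le1,\qquad\tfrac12\le|w|^2\le2,\qquad|\mu|\le2Au\le1.$$

Lemma 3.4 gives $y_+=0$ and $d^w=\Lambda\psi^3(\mathrm i-\mu)w$. Therefore

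$$w_+=(1-t\mu+\mathrm it)w,\qquad\rho_+-\rho=|w|^2\big(t^2(1+\mu^2)-2t\mu\big).\tag{4.1}$$

(a) We have $|\langle w,d^w\rangle|\le4AR$, so $-G^TG'd=\zeta^2+O(AR)$. By (3.5) and $\theta^2R^2\le\gamma\zeta^2$,

$$(1-\gamma)\|G\|^2\le(1-\gamma^2)\zeta^2+2.$$

Since $\zeta\ge R/2$, the test holds strictly for large $m$.

(b) Rearranging (4.1) gives

$$\rho_+=(1-2t|w|^2)\,\rho+2t|w|^2\Big(\frac{t(1+\mu^2)}2-\frac1{\Lambda\psi^3}\Big).$$

For $t\le Au$ and large $m$, this is a convex combination of two numbers in $[-Au,Au]$.

(c) Write $\chi(w)=X(\rho)$, where $X$ is a polynomial, and put

$$\Delta=\chi(w_+)-\chi(w)-\chi'(w)(w_+-w)=X(\rho_+)-X(\rho)+2t\mu|w|^2X'(\rho).$$

Since $|(G'd)^z|\le3R$ and $\alpha\le2t/\Lambda$,

$$\zeta_+-\zeta=\alpha(G'd)^z+\delta\Delta\ge\delta\Delta-6ut.\tag{4.2}$$

By (3.5), $\Gamma\ge2\zeta(\zeta_+-\zeta)+\rho_+-\rho$. By (4.1), $\rho_+-\rho\ge\frac12t^2-8Aut$. Thus, once $R\ge8A$,

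$$\Gamma\ge2\zeta\delta\Delta+\tfrac12t^2-25Rut.\tag{4.3}$$

As $m\to\infty$, $X$ converges with all derivatives, locally uniformly, to $-\sin^2\!\sqrt{1+\rho}\,/(1+\rho)$. This function has positive derivative at $0$. For $t\le1$, Taylor's formula and (4.1) give

$$\Delta\ge X'(\rho)|w|^2t^2-Ct^2(t+|\mu|)^2.$$

So there are constants $t_0,c_4>0$ such that $\Delta\ge c_4t^2$ for $t\le t_0$ and large $m$. For these $t$, (4.2) and (4.3) prove (c) with $c_3=\delta c_4$.

It remains to exclude $t>t_0$. In that case $\rho_+\ge t_0^2/4$ for large $m$, while $\Gamma\le1$ and (3.5) give $|w_+|\le3R\le M$. It follows that $X(\rho_+)-X(\rho)\ge c_5$ for a constant $c_5>0$. For $|w_+|\le2$, this holds because $\sin x/x$ is positive and strictly decreasing on $[0,2]$. For $2\le|w_+|\le M$, it holds because $\psi(|w_+|)^2\le\frac14<\sin^21$.

Hence $\Delta\ge c_5-CAut$. Since $Ru=O(1)$, (4.3) yields

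$$\Gamma\ge\delta c_5R+\tfrac12t^2-C'At\ge\delta c_5R-\tfrac12(C'A)^2.$$

This exceeds 1 for large $m$, a contradiction. □

**Lemma 4.2.** *Let $\xi_0$ be the point with $y=0$, $w=1$ and $\zeta=R$. For each $J$ there is $c_0>0$ such that, for large $m$, every admissible run for $G$ from $\xi_0$ has the following properties for all $k\le c_0m^{2q-1}$: test (2.2) holds strictly, $r_k^2\ge\frac34r_0^2$, and $\|\xi_k-\xi_0\|\le r_0$.*

*Proof.* Put $C_1=625/(4c_3)$, so that $c_3t^2-25ut\ge-C_1u^2$ for all $t$. Fix $A\ge1$ such that $c_3x^2-25x\le JC_1$ implies $x\le A$. Let $K=\lfloor R/(4C_1u^2)\rfloor$. Since $R/u^2=\Lambda^2/R$, we have $K\ge c_0m^{2q-1}$ for some $c_0>0$.

We show by induction on $k\le K$ that $\xi_k\in\Omega_A$, and that each earlier step lowered $\|G\|^2$ by at most $C_1Ru^2$. This is true for $k=0$. Assume it for some $k<K$. By Lemma 4.1(a) the direction $d$ is used, and by (2.4)

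$$\Gamma=r_{k+1}^2-r_k^2\le JC_1Ru^2\le1.$$

Lemma 4.1(c) now gives $\zeta_{k+1}>0$, $\Gamma\ge-C_1Ru^2$ and $c_3t^2-25ut\le JC_1u^2$. Thus $t\le Au$, and Lemma 4.1(b) gives $|\rho_{k+1}|\le Au$.

Summing the decreases and using (2.4), we get $r_0^2-R^2/4\le r_{k+1}^2\le r_0^2$. By (3.5),

$$\tfrac34R^2-1\le\zeta_{k+1}^2\le R^2+1,$$

so $\xi_{k+1}\in\Omega_A$. This completes the induction.

Since $r_0\ge R$, the same bounds give $r_k^2\ge\frac34r_0^2$ and $\|\xi_k-\xi_0\|\le R/2+4\le r_0$. □

**Theorem 4.3.** *Let $d$ be a tree direction of degree $q\ge2$, and let $n_0$ be as in Section 3.3. Fix $\gamma$, $\bar\alpha$, $J$ and $0<\eta\le\frac1{10}$. There are $c_0>0$ and $m_0$ with the following property. For all $m\ge m_0$, $n\ge n_0$ and symmetric $\mathcal B$ with $\mathcal Be_1^{m-1}=e_1$, there is a nonempty open set of pairs $(\mathcal A,\omega_0)$, with $\mathcal A$ symmetric, such that:*

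*(i) $\|F'(\omega)-Q\|\le\eta$ for $\|\omega-\omega_0\|\le3r_0$, where $Q$ is a fixed orthogonal matrix.*

*(ii) In every admissible run and for all $k\le c_0m^{2q-1}$, we have $\|\omega_k-\omega_0\|\le2r_0$, test (2.2) holds, and $r_k>r_0/2$.*

*(iii) Newton's method with unit steps converges from $\omega_0$ to an eigenpair, and each of its steps multiplies the residual norm by at most $3\eta$.*

*Proof.* Let $\hat\omega_0\in E$ correspond to $\xi_0$. We claim that (i) and (ii) hold for every polynomial map of degree at most $m$ and every starting point that are close enough to $\hat F$ and $\hat\omega_0$. For (i), this follows from (3.7), since $\|\hat\omega_0\|\le2R$ and $\|\hat F(\hat\omega_0)\|\le2R$.

Suppose the claim fails for (ii). Then there are pairs $(F_i,\omega_0^i)\to(\hat F,\hat\omega_0)$, each with an admissible run violating (ii). After passing to a subsequence, the first violation occurs at the same index $k$ in every run, and the step lengths $\alpha_j^i$ converge for each $j<k$.

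Before index $k$, these runs use the direction $d$ and stay where (i) holds. The direction is continuous in the map and the point wherever the Jacobian is nonsingular. By induction, $\omega_j^i$ converges to a point $\hat\omega_j$ for each $j\le k$. Conditions (2.2) and (2.4) are closed, so the limit is an admissible run for $\hat F$, and hence for $G$. By Lemma 4.2, $\hat\omega_k$ satisfies all three inequalities of (ii) strictly. Then so does $\omega_k^i$ for large $i$, a contradiction.

By Lemma 3.5 and Remark 3.3(2), (i) and (ii) therefore hold on a neighborhood of $(\mathcal A_\ell,\ (e_1,0)+\ell\hat\omega_0)$ when $\ell$ is small.

For (iii), inside the ball of (i) we have $\|a\|\le\|F\|/(1-\eta)$ and

$$\|F(\omega+a)\|=\Big\|\int_0^1\big(F'(\omega+ta)-F'(\omega)\big)a\,dt\Big\|\le2\eta\|a\|\le3\eta\|F(\omega)\|.$$

By induction the steps have total length at most $r_0/((1-\eta)(1-3\eta))<2r_0$. So the iterates stay in the ball and converge to a zero. □

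If $\eta$ is small in terms of $c_1$ and $c_2$, the Newton steps in (iii) also satisfy (2.3).

**Remark 4.4.** The proof gives no estimate of $\ell$, and $r_0$ is proportional to $\ell$. For $\mathcal Bx^m=x_1^m$ no limit is needed. In this case (3.9) shows that $F_\ell=\hat F$ on $E$ for every $\ell$, so Lemma 4.2 applies directly. On the ball in (3.7) we have $\phi=O(m^2)$, $\nabla\phi=O(m)$ and $\nabla^2\phi=O(1)$. Differentiating $F_\ell$ then gives $\|F_\ell'-Q\|\le\eta/2+O(\ell m^2)$ on the ball of radius $8R$, provided $\ell m^2\le1$. Thus $\ell$ may be a small constant times $m^{-2}$, which gives an explicit example with $r_0=\Theta(1/m)$.

The exponent in Theorem 4.3 cannot be increased.

**Theorem 4.5.** *Let $d$ be a tree direction of degree $q\ge1$. If $\omega_0,\dots,\omega_K$ are $\kappa$-regular iterates of Algorithm 2.1 for (1.1), then*

$$K\le C\big(m^{2q-1}+\log(1/\varepsilon)\big),$$

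*where $C$ depends only on $d$, $\kappa$, $\gamma$, $c_1$ and $c_2$.*

*Proof.* Apply Lemma 2.3 to $F'$. Within distance $r_0/2$ of a regular iterate,

$$\|F^{(j)}\|\le C(m/r_0)^{j-1},\qquad1\le j\le\max(q,2).\tag{4.4}$$

Put $h_k=mr_k/r_0$, a nonincreasing sequence with $h_0=m$. Induction in (3.1) gives

$$\|d_\tau(\omega_k)\|\le Cr_kh_k^{|\tau|-1}\quad(|\tau|\le q),\qquad\text{so}\qquad\|s_k\|\le Cr_k(1+h_k)^{q-1}.\tag{4.5}$$

Both choices in Step 2 satisfy $\nabla f(\omega_k)^Ts_k\le-(1-\gamma)r_k^2$.

If $\alpha_k\|s_k\|>r_k/2$, then $\alpha_k\ge(1+h_k)^{1-q}/C$. Otherwise, on the segment from $\omega_k$ to $\omega_{k+1}$ we have $\|F\|\le Cr_k$, and

$$\|\nabla^2f\|\le\|F'\|^2+\|F\|\,\|F''\|\le C(1+h_k).$$

The second Wolfe condition then gives $(1-c_2)(1-\gamma)r_k^2\le C(1+h_k)\alpha_k\|s_k\|^2$.

In both cases $\alpha_k\ge(1+h_k)^{1-2q}/C$, and the first Wolfe condition yields

$$r_{k+1}^2\le\big(1-(1+h_k)^{1-2q}/C\big)r_k^2.$$

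So at most $C(1+2^{-j}m)^{2q-1}$ iterates have $2^{-j-1}r_0<r_k\le2^{-j}r_0$. Summing over $0\le j\le\log_2(1/\varepsilon)$ proves the theorem. □

**Remark 4.6.** Some hypothesis on the iterates is necessary. Theorem 4.3 of [17] asserts that $\liminf r_k=0$ whenever a nonsingular solution exists, but this assumption does not suffice. Consider the Z-eigenproblem with $n=3$ and

$$\mathcal Ax^{m-1}=\|x\|^{m-2}(-x_2,x_1,x_3)^T.$$

The pair $(e_3,1)$ is a nonsingular solution. By Remark 3.3(1), iterates that start in the hyperplane $x_3=0$ remain there. On that hyperplane,

$$\|F\|^2=(1+\lambda^2)\|x\|^{2m-2}+(1-\|x\|^m)^2/m^2$$

is bounded away from zero. Such a run either breaks down or has $\liminf r_k>0$.

Test (2.2) restricts only the component of $F+F'd$ along $F$. The inexact Newton condition of Dembo et al. [6],

$$\|F(\omega_k)+F'(\omega_k)d(\omega_k)\|\le\gamma r_k,\tag{4.6}$$

restricts the whole vector. For $d=c$, this vector is already available from the last right-hand side in (2.1).

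**Theorem 4.7.** *Let $d$ be any tree direction. In Algorithm 2.1 replace (2.2) by (4.6), and take $\alpha_k=1$ whenever this satisfies (2.3). If the iterates are $\kappa$-regular, the algorithm stops within $C(m+\log\log(4/\varepsilon))$ iterations. After the first $Cm$ iterations every step is $\omega_{k+1}=\omega_k+d(\omega_k)$, so the local order of $d$ is retained. Here $C$ depends only on $d$, $\kappa$, $\gamma$, $c_1$ and $c_2$.*

*Proof.* Condition (4.6) implies both (2.2) and $\|d\|\le2\kappa r_k$. Hence the proof of Theorem 4.5 applies with $q=1$ in the bound on $\|s_k\|$. For any fixed $h_*\in(0,1]$, it gives $h_k\le h_*$ after $O(m)$ iterations.

From then on, (4.5) gives $\|F+F'd\|=\|F'(d-a)\|\le Cr_kh_k$. For small $h_*$, test (4.6) holds and $\|d\|\le r_0/2$. By (4.4), $\|F(\omega_k+d)\|\le Cr_kh_k$. Consequently

$$f(\omega_k+d)\le Cr_k^2h_k^2,\qquad|\nabla f(\omega_k+d)^Td|\le Cr_k^2h_k,\qquad\nabla f(\omega_k)^Td=-r_k^2(1+O(h_k)).$$

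Since $c_1<\frac12$, the unit step satisfies (2.3) when $h_*$ is small. Thus $h_{k+1}\le Ch_k^2$, and taking $Ch_*\le\frac12$ gives the stated count. □

## 5 Comparison of the Directions

Fix $\kappa>1$ and the parameters of Algorithm 2.1, with $\varepsilon=\frac12$. Let $W_d(m)$ be the largest $K$ such that some problem (1.1) of order $m$ has a run in which $\omega_0,\dots,\omega_K$ are $\kappa$-regular and $r_K>r_0/2$.

**Corollary 5.1.** *Every tree direction of degree $q\ge2$ has $W_d(m)=\Theta(m^{2q-1})$ as $m\to\infty$. Among tree directions of order $p\ge3$, the least exponent is $2p-3$.*

*Proof.* Apply Theorem 4.3 with $1/(1-\eta)\le\kappa$. By (i) and (ii), the iterates in (ii) are $\kappa$-regular, which gives the lower bound. Theorem 4.5 gives the upper bound, and Lemma 3.2 gives the last assertion. □

For $p=4$ the least exponent is attained by Schröder's direction $\tilde c$. It uses the same factorization and the same number of solves as $c$:

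$$F'\tilde c=-F-\tfrac12F''(a,\,2b-a)-\tfrac16F'''a^3.$$

Table 1: Worst-case number of $\kappa$-regular iterations needed to halve the residual

| Direction | Order | Degree | With test (2.2) | With test (4.6) |
|---|---|---|---|---|
| Newton, $a$ | 2 | 1 | $O(m)$ | $O(m)$ |
| Chebyshev, $b$ | 3 | 2 | $\Theta(m^3)$ | $O(m)$ |
| Yang–Liu–Ni, $c$ | 4 | 6 | $\Theta(m^{11})$ | $O(m)$ |
| Schröder, $\tilde c$ | 4 | 3 | $\Theta(m^5)$ | $O(m)$ |
| Schröder, $p\ge3$ | $p$ | $p-1$ | $\Theta(m^{2p-3})$ | $O(m)$ |

The upper bounds use the tensor structure only through (4.4). The same exponents therefore hold for general smooth systems with regular iterates, if $m$ is read as the parameter in (4.4).

The lower bounds are asymptotic in $m$, and the tensors that attain them have very large entries, some of them negative. They do not contradict the experiments in [17], and they do not address the largest eigenvalue of a nonnegative tensor. Multipoint and Halley-type methods lie outside Definition 3.1, and we do not claim that the bounds $O(m)$ are sharp.
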